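\documentclass[11pt]{article}
\usepackage[includeheadfoot,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\fP}{\mathscr{P}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ave}[1]{\langle #1\rangle}

\begin{document}

\title{Log-concave minimizers for neural nets in the mean-field regime:\\ Global convergence and a sharp computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when log-concavity of the optimal weight distribution makes an entropy-regularized two-layer neural net easy to find. In the mean-field limit, each weight distribution generates a potential in which the neurons move. Suppose that the potential generated by the minimizer has curvature at least $m>0$, and that all the others have curvature at least $-\ell$. We show that there is a sharp threshold at $\ell/m=2^{1/3}+2^{2/3}\approx 2.847$. Below it, the mean-field Langevin dynamics converges from every initialization at a rate determined by $m$ and $\ell$, even when the uniform log-Sobolev constant is exponentially large. Noisy gradient descent on a finite net then succeeds with polynomially many evaluations of the activation function. Above the threshold, the dynamics can take time exponential in the inverse temperature, and every algorithm needs exponentially many evaluations in the worst case, even to estimate the initial value of the F\"ollmer drift. In particular, the fast convergence that Tzen and Raginsky associate with a log-concave minimizer does not follow from log-concavity alone. The threshold comes from an extremal problem for curves in Hilbert space, which we solve exactly.
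\end{abstract}

\section{Introduction}

Since the work of \citet{mmn}, noisy training of a wide two-layer net has commonly been studied as an optimization problem over a probability measure $\mu$ on the weights. The net computes
\begin{align}\label{eq:net}
\hat f_\mu(x)=\int_{\Reals^d}\sigma(x;w)\,\mu(\mathrm{d}w),
\end{align}
and the objective is a free energy that adds a relative entropy penalty to the $L^2$ risk of $\hat f_\mu$. \citet{tr} identified the minimizer $\mu^\star$ with the terminal law of a McKean--Vlasov control problem, whose optimal control is the F\"ollmer drift of $\mu^\star$. Since that drift is defined through the unknown $\mu^\star$, they proposed the mean-field Langevin dynamics as a substitute. They described two regimes. If $\mu^\star$ is log-concave, the substitute reaches it on the time scale of the control horizon $T$. In general, the guarantee is only $Te^{O(\beta)}$, where $\beta$ is the inverse temperature.

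This paper determines how far the first regime extends. For an ordinary Langevin diffusion, strong log-concavity of the target is all that one needs. In the mean-field problem, the neurons move in a potential generated by their current law, and they feel the convex potential of $\mu^\star$ only after they have arrived. The proof of fast convergence in \citet{tr} accordingly uses convexity of the potential generated by \emph{every} law. We show that this requirement can be relaxed by a definite amount and no further: the negative curvature generated by other laws may be up to
\begin{align}\label{eq:rstar}
r_\star:=2^{1/3}+2^{2/3}
\end{align}
times the positive curvature at the minimizer.

The first part of the argument concerns ratios below $r_\star$. When weights are transported along straight lines from $\mu^\star$ to another law, the function \eqref{eq:net} traces a curve in $L^2$, and the curvature hypothesis limits how this curve can bend. A sharp inequality for such curves shows that the drift always points toward the minimizer on average. This gives global exponential convergence in Wasserstein distance, and the proof carries over to finite nets in discrete time.

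The second part concerns ratios above $r_\star$. We find a curve for which our inequality is an equality, and we build it into an activation function along a hidden direction. The resulting net has a strongly log-concave minimizer, together with a trap at the initialization from which the hidden direction cannot be seen. This obstructs the Langevin dynamics and every other algorithm that learns about the activation function by evaluating it.

\section{Problem setup}

We work in the setting of \citet{tr}. An \emph{instance} consists of a probability measure $\pi$ on $\Reals^p$, a target $f:\Reals^p\to\Reals$, and an activation function $\sigma:\Reals^p\times\Reals^d\to\Reals$. Put
\begin{align*}
h(w):=\sigma(\cdot;w),\qquad \tilde f(w):=-\ave{f,h(w)}_{L^2(\pi)},\qquad K(w,w'):=\ave{h(w),h(w')}_{L^2(\pi)} .
\end{align*}
The following combines Assumptions 1 and 2 of that paper.

\begin{assumption}\label{as:reg}
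The functions $f$ and $\sigma$ are bounded by $\kappa$. For each $w$, the vector $\nabla_w\sigma(X;w)$ with $X\sim\pi$ is $\kappa$-subgaussian. The gradients $\nabla\tilde f$ and $\nabla K$ exist, are bounded by $\kappa$, and are $\kappa$-Lipschitz.
\end{assumption}

For $\beta,T>0$, the free energy is
\begin{align*}
F(\mu):=\frac12\|f-\hat f_\mu\|^2_{L^2(\pi)}+\frac1\beta D(\mu\|\gamma_T),
\end{align*}
where $\gamma_T=N(0,TI_d)$ and $D$ is the relative entropy. We write $\theta:=\beta T$ and define the \emph{potential generated by} $\mu$ as
\begin{align*}
V_\mu(w):=\frac12\|w\|^2+\theta\,\Psi(w;\mu),\qquad \Psi(w;\mu):=\tilde f(w)+\int K(w,w')\,\mu(\mathrm{d}w').
\end{align*}
By \citet[Theorem~1]{tr}, under Assumption~\ref{as:reg} the free energy has a unique minimizer $\mu^\star$, and its density is proportional to $\exp(-V_\star/T)$, where $V_\star:=V_{\mu^\star}$. The \emph{mean-field} and \emph{ideal} Langevin dynamics are, respectively,
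\begin{align}
\mathrm{d}\hat W_t&=-\frac1{2T}\nabla V_{\mu_t}(\hat W_t)\dif t+\mathrm{d}B_t,\qquad \mu_t:=\Law(\hat W_t),\label{eq:mfld}\\
\mathrm{d}\tilde W_t&=-\frac1{2T}\nabla V_\star(\tilde W_t)\dif t+\mathrm{d}B_t.\label{eq:ideal}
\end{align}
Both equations have Lipschitz coefficients and unique strong solutions, and both leave $\mu^\star$ invariant. We describe the geometry of an instance by two numbers.

\begin{assumption}\label{as:curv}
The potential $V_\star$ is $m$-convex, and $V_\mu$ is $(-\ell)$-convex for every $\mu\in\fP(\Reals^d)$.
\end{assumption}

Here a function $V$ is called $m$-convex if $V-\frac m2\|\cdot\|^2$ is convex. Because $\Psi$ is bounded, we always have $m\le1$, and $m=1$ forces $\mu^\star=\gamma_T$.

To discuss arbitrary algorithms, we use a local oracle. The algorithm knows $\pi$, $f$, $\beta$, and $T$. A \emph{query} at $w$ returns the germ of the map $h$ at $w$, and in particular the function $\sigma(\cdot;w)$ with all of its derivatives in $w$ that exist. Queries may be adaptive and randomized, and computation is free. A step of gradient descent on a net with $N$ neurons costs $N$ queries.

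Earlier convergence results for \eqref{eq:mfld} are of three main kinds. Coupling and displacement convexity arguments \citep{malrieu,cmv} give global rates that do not degrade at low temperature. Lemma~1 of \citet{tr} is of this kind. It requires $\ell<0$, together with a bound on the strength of the interaction. Next, \citet{chizat} and \citet{nws} obtain a global rate from a log-Sobolev inequality that holds uniformly over the measures proportional to $\exp(-V_\mu/T)$. That rate is exponentially small in $\beta$ as soon as one $V_\mu$ has two wells of fixed depth. Finally, \citet{wmc} and \citet{wc} prove convergence at rates given by the log-Sobolev and Poincar\'e constants of $\mu^\star$ alone, but these rates apply near $\mu^\star$ or as $t\to\infty$. On the side of lower bounds, sampling is known to require exponentially many queries for targets that are \emph{not} log-concave \citep{lrg,hz}. For fixed $\theta>0$ and $0<m<1$, we prove the following:
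\begin{enumerate}
\item If $\ell<r_\star m$, then \eqref{eq:mfld} reduces the distance to $\mu^\star$ by a factor $\eps$ in time $O(T\log\frac1\eps)$, from any initialization. Polynomially many queries suffice to sample approximately from $\mu^\star$ and to approximate $\hat f_{\mu^\star}$ (Theorems~\ref{thm:upper} and \ref{thm:finite}).
\item If $\ell>r_\star m$, then \eqref{eq:mfld} can need time $Te^{\Omega(\beta)}$, already for $d=1$. In dimension $d\asymp\beta$, every algorithm needs $e^{\Omega(\beta)}$ queries for either task in the worst case (Theorem~\ref{thm:lower}).
\end{enumerate}
We leave the critical case $\ell=r_\star m$ open. The lower bounds are for the class of activation functions allowed by Assumption~\ref{as:reg}, and we make no such claim for a particular ridge activation such as $\tanh\ave{x,w}$.

\subsection{Notation}

We write $\fP(\Reals^d)$ for the Borel probability measures on $\Reals^d$, $\fP_2(\Reals^d)$ for those with finite second moment, and $\Wass_1,\Wass_2$ for the Wasserstein distances. The symbol $\|\cdot\|$ stands for Hilbert norms and the associated operator norms. The following constants are fixed throughout:
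\begin{align*}
\alpha:=2^{1/3}-1,\qquad b:=2^{2/3},\qquad a:=b-1,\qquad t_0:=1-a^2=b(2-b).
\end{align*}
Then $r_\star=(1-\alpha)/\alpha$. Expanding and using $b^3=4$, one checks that
\begin{align}\label{eq:ids}
\frac{2a^3}{3b}=\frac{(2-b)^2}{2}\qquad\text{and}\qquad a^2-\frac{(2-b)^2}{2}=\frac{b^2}{2}-1=\alpha .
\end{align}
Finally, we set
\begin{align*}
\lambda:=(1-\alpha)m-\alpha\ell=\alpha\,(r_\star m-\ell).
\end{align*}

\section{Below the threshold: global convergence}

\subsection{A lemma on curves in Hilbert space}

Define
\begin{align*}
M(t):=\begin{cases} t/b^2, & 0\le t\le t_0,\\[2pt] 1-\frac2b\sqrt{1-t}, & t_0\le t\le 1.\end{cases}
\end{align*}
Both expressions equal $(2-b)/b$ at $t_0$, so $M'$ is a probability density on $[0,1]$. By \eqref{eq:ids},
\begin{align}\label{eq:M}
\int_0^1M(t)\dif t=\frac{(2-b)^2}{2}+a^2-\frac{4a^3}{3b}=\alpha,\qquad \int_0^1tM'(t)\dif t=1-\alpha .
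\end{align}

\begin{lemma}\label{lm:curve}
Let $\mathcal H$ be a real Hilbert space, let $g:\Reals\to\mathcal H$ and $u:\Reals\to\Reals$ be continuous, and put $\phi_s(t):=u(t)+\ave{g(s),g(t)}$. Suppose that every $\phi_s$ is differentiable and $(-\ell)$-convex, and that $\phi_s'(t)$ is jointly continuous in $(s,t)$. Then
\begin{align}\label{eq:curve}
\phi_1'(1)\ge\int_0^1\phi_0'(t)M'(t)\dif t-\alpha\ell .
\end{align}
\end{lemma}

\begin{proof}
Mollifying $g$ and $u$ has the effect of mollifying $\phi_s(t)$ in both variables. This preserves the hypotheses, and the derivatives $\phi_s'(t)$ converge locally uniformly. We may therefore assume that $g$ and $u$ are smooth. With $H:=g-g(0)$, the convexity hypothesis reads
\begin{align}\label{eq:hyp}
\ave{H(s),H''(t)}\ge-\ell-\phi_0''(t)\qquad\text{for all } s,t.
\end{align}
We will integrate $H''$ against an auxiliary curve $Z$. Let $x:=H(t_0)$ and
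\begin{align*}
y(t):=\frac xb+\int_{t_0}^t\frac{H'(s)}{2\sqrt{1-s}}\dif s,\qquad t_0\le t\le1 .
\end{align*}
Let $Z:[0,1]\to\mathcal H$ be the absolutely continuous curve with $Z(0)=0$ and
\begin{align*}
Z'(t)=\frac{x}{b^2}\quad(0<t<t_0),\qquad Z'(t)=\frac{y(t)}{\sqrt{1-t}}\quad(t_0<t<1).
\end{align*}
On $(t_0,1)$ we have $\ave{Z',H'}=2\ave{y,y'}$, and hence
\begin{align}\label{eq:square}
\int_0^1\ave{Z',H'}\dif t=\frac{\|x\|^2}{b^2}+\|y(1)\|^2-\|y(t_0)\|^2=\|y(1)\|^2\ge0 .
\end{align}

Next, we express $Z$ through values of $H$. For $t\le t_0$ we have $Z(t)=M(t)H(t_0)$. For $t\ge t_0$, Fubini's theorem gives
\begin{align*}
Z(t)=M(t)\,x+\int_{t_0}^t\Big(1-\sqrt{\tfrac{1-t}{1-s}}\Big)H'(s)\dif s .
\end{align*}
In particular, $Z(1)=H(1)$. For $t_0\le t<1$, an integration by parts turns this into
\begin{align*}
Z(t)=\sqrt{1-t}\left[\Big(\frac1a-\frac2b\Big)H(t_0)+\int_{t_0}^t\frac{H(s)}{2(1-s)^{3/2}}\dif s\right].
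\end{align*}
The weights in this formula are nonnegative because $b>2a$, and their total mass is $M(t)$. Thus, for every $t\in(0,1]$, the vector $Z(t)/M(t)$ is an average of values of $H$, and \eqref{eq:hyp} yields
\begin{align}\label{eq:avg}
\ave{Z(t),H''(t)}\ge-M(t)\big(\ell+\phi_0''(t)\big).
\end{align}
Combining \eqref{eq:M}, \eqref{eq:square}, and \eqref{eq:avg}, we get
\begin{align*}
\phi_1'(1)-\phi_0'(1)&=\ave{H(1),H'(1)}=\int_0^1\ave{Z',H'}\dif t+\int_0^1\ave{Z,H''}\dif t\\
&\ge-\alpha\ell-\int_0^1M\phi_0''\dif t=-\alpha\ell-\phi_0'(1)+\int_0^1M'\phi_0'\dif t,
\end{align*}
which is \eqref{eq:curve}.
\end{proof}

The obvious test curve $Z(t)=tH(1)$ gives the same inequality with $M(t)=t$ and with $1/2$ in place of $\alpha$. It would cover only the range $\ell<m$. Choosing the best $Z$ is the dual of a semidefinite program in the Gram kernel of $H$, a point of view that we borrow from the performance estimation method of \citet{dt}. Section~\ref{sec:extremal} exhibits the matching primal solution.

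\subsection{Mean-field vs.\ ideal Langevin dynamics}

Lemma~\ref{lm:curve} gives a monotonicity estimate in which one of the two potentials is always $V_\star$. The idea of seeking dissipation of $\Wass_2$ only relative to the equilibrium appears, for granular media, in \citet{bgg}.

\begin{proposition}\label{prop:mono}
Suppose that Assumptions~\ref{as:reg} and \ref{as:curv} hold. Let $X\sim\mu$ and $Y\sim\nu$ be square-integrable random vectors on a common probability space, and let $\Delta:=X-Y$. Then
\begin{align*}
\E\ave{\Delta,\nabla V_\mu(X)-\nabla V_\star(Y)}\ge\lambda\,\E\|\Delta\|^2-\theta\sqrt\kappa\,\|\hat f_\nu-\hat f_{\mu^\star}\|_{L^2(\pi)}\,\E\|\Delta\| .
\end{align*}
\end{proposition}

\begin{proof}
The map $h:\Reals^d\to L^2(\pi)$ is $\sqrt\kappa$-Lipschitz. Indeed, since $\nabla K$ is $\kappa$-Lipschitz,
\begin{align*}
\|h(w)-h(w')\|^2=[K(w,w)-K(w',w)]-[K(w,w')-K(w',w')]\le\kappa\|w-w'\|^2 .
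\end{align*}
For $t\in\Reals$, let $X_t:=Y+t\Delta$, and take
\begin{align*}
g(t):=\sqrt\theta\,\E h(X_t),\qquad u(t):=\E\big[\tfrac12\|X_t\|^2+\theta\tilde f(X_t)\big].
\end{align*}
Then $\phi_s(t)=\E V_{\Law(X_s)}(X_t)$. By Assumption~\ref{as:curv}, this function is $(-\ell\,\E\|\Delta\|^2)$-convex in $t$. Its derivative $\phi_s'(t)=\E\ave{\Delta,\nabla V_{\Law(X_s)}(X_t)}$ is jointly continuous, because
\begin{align}\label{eq:lip}
\|\nabla V_\mu(w)-\nabla V_{\mu'}(w')\|\le(1+2\theta\kappa)\|w-w'\|+\theta\kappa\,\Wass_1(\mu,\mu')
\end{align}
for all $w,w',\mu,\mu'$. So Lemma~\ref{lm:curve} applies with $\ell\,\E\|\Delta\|^2$ in place of $\ell$, and its left-hand side is $\E\ave{\Delta,\nabla V_\mu(X)}$.

To bound its right-hand side, note that $V_\nu-V_\star=\theta\ave{\hat f_\nu-\hat f_{\mu^\star},h(\cdot)}$ and that $V_\star$ is $m$-convex. Therefore, for $t\in[0,1]$,
\begin{align*}
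\phi_0'(t)\ge\E\ave{\Delta,\nabla V_\star(Y)}+mt\,\E\|\Delta\|^2-\theta\sqrt\kappa\,\|\hat f_\nu-\hat f_{\mu^\star}\|_{L^2(\pi)}\E\|\Delta\| .
\end{align*}
Integrating against $M'$ and using \eqref{eq:M} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:reg} and \ref{as:curv}, for every $\mu_0\in\fP_2(\Reals^d)$ the mean-field Langevin dynamics \eqref{eq:mfld} satisfies
\begin{align*}
\Wass_2(\mu_t,\mu^\star)\le e^{-\lambda t/(2T)}\,\Wass_2(\mu_0,\mu^\star),\qquad \lambda=(2-2^{1/3})\,m-(2^{1/3}-1)\,\ell .
\end{align*}
\end{theorem}

\begin{proof}
Drive \eqref{eq:mfld} and \eqref{eq:ideal} by the same Brownian motion, and start them from an optimal coupling of $\mu_0$ and $\mu^\star$. Then $\tilde W_t\sim\mu^\star$ for all $t$. Proposition~\ref{prop:mono} with $\nu=\mu^\star$ gives
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\E\|\hat W_t-\tilde W_t\|^2=-\frac1T\E\ave{\hat W_t-\tilde W_t,\nabla V_{\mu_t}(\hat W_t)-\nabla V_\star(\tilde W_t)}\le-\frac\lambda T\E\|\hat W_t-\tilde W_t\|^2,
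\end{align*}
and the claim follows from Gr\"onwall's lemma.
\end{proof}

A net with a single input shows that Theorem~\ref{thm:upper} goes beyond the global theories recalled above. Take $d=p=1$, $\pi=\delta_1$, $\sigma(x;w)=\sin(xw)$, $f=0$, and $\theta=7/2$. Since $F(\gamma_T)=0$, we have $\mu^\star=\gamma_T$, and
\begin{align*}
V_\mu(w)=\frac{w^2}2+\frac72\Big(\int\sin\dif\mu\Big)\sin w .
\end{align*}
Thus $m=1$, $\ell=5/2$, and $\lambda>0.09$ for every $\beta$. For $\mu=\delta_{\pi/2}$, however, the derivative $V_\mu'(w)=w+\frac72\cos w$ has signs $-,+,-,+$ at $w=-3,0,3,6$. This potential has two wells that do not depend on $\beta$, so the uniform log-Sobolev constant is $e^{\Omega(\beta)}$. The free energy is not displacement convex either. On the translate of $\gamma_T$ by $z$ we have $\theta F=\frac12z^2+\frac74e^{-T}\sin^2z$, which is not convex in $z$ when $T\le1$.

\subsection{Finite nets in discrete time}

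Consider noisy gradient descent on $N$ neurons with step size $\eta\in(0,1]$:
\begin{align}\label{eq:ngd}
W^i_{n+1}=W^i_n-\eta\nabla V_{\hat\mu_n}(W^i_n)+\sqrt{2T\eta}\,\zeta^i_n,\qquad W^i_0=0,\qquad \hat\mu_n:=\frac1N\sum_{i=1}^N\delta_{W^i_n},
\end{align}
where the $\zeta_n^i$ are independent standard Gaussian vectors.

\begin{theorem}\label{thm:finite}
Suppose that Assumptions~\ref{as:reg} and \ref{as:curv} hold with $\lambda>0$. Let $S:=2\theta\kappa+\sqrt{2Td}$, $L:=1+3\theta\kappa$, and
\begin{align*}
\mathcal E_n:=Se^{-\lambda n\eta/2}+\frac1\lambda\Big(\frac{\theta\kappa^{3/2}}{\sqrt N}+3LS\sqrt\eta\Big).
\end{align*}
Then, for every $n\ge0$,
\begin{align*}
\Wass_2\big(\Law(W^1_n),\mu^\star\big)\le\mathcal E_n\qquad\text{and}\qquad\Big(\E\|\hat f_{\hat\mu_n}-\hat f_{\mu^\star}\|^2_{L^2(\pi)}\Big)^{1/2}\le\sqrt\kappa\,\mathcal E_n+\frac\kappa{\sqrt N}.
\end{align*}
\end{theorem}

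\begin{proof}
For a random $N$-tuple $A=(A^i)$, write $\|A\|_N^2:=\frac1N\sum_i\E\|A^i\|^2$. Interpolate \eqref{eq:ngd} by
\begin{align*}
\mathrm{d}X^i_s=-\nabla V_{\hat\mu_n}(W^i_n)\dif s+\sqrt{2T}\dif B^i_s,\qquad n\eta\le s\le(n+1)\eta,
\end{align*}
so that $X^i_{n\eta}=W^i_n$. Let $Y^1,\dots,Y^N$ be independent stationary solutions of $\mathrm{d}Y^i_s=-\nabla V_\star(Y^i_s)\dif s+\sqrt{2T}\dif B^i_s$, and put $e(s):=\|X_s-Y_s\|_N$.

We start with moment bounds, all of which use $\|\theta\nabla\Psi\|\le2\theta\kappa$. Integration by parts gives $\E\ave{Y_0^i,\nabla V_\star(Y_0^i)}=Td$, so $e(0)^2\le Td+2\theta\kappa\,e(0)$ and $e(0)\le S$. Unrolling \eqref{eq:ngd}, in which $W_n^i$ is multiplied by $1-\eta$, gives
\begin{align*}
\|W_n\|_N\le2\theta\kappa+\sqrt{\frac{2T\eta d}{1-(1-\eta)^2}}\le S .
\end{align*}
Hence $\|X_s-W_n\|_N\le2S\eta+\sqrt{2Td\eta}\le3S\sqrt\eta$ on the $n$th interval. By \eqref{eq:lip}, the drift of $X_s$ is within $3LS\sqrt\eta$, in the norm $\|\cdot\|_N$, of the drift computed from the current positions $X^i_s$ and their empirical measure.

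Now apply Proposition~\ref{prop:mono}, for each realization of the particles, to the pair $(X^I_s,Y^I_s)$ with $I$ uniform on $\{1,\dots,N\}$. The empirical measure $\hat\nu_s$ of the $Y^i_s$ satisfies $\E\|\hat f_{\hat\nu_s}-\hat f_{\mu^\star}\|^2\le\kappa^2/N$. Taking expectations and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}s}e(s)^2\le-2\lambda e(s)^2+2\varrho\,e(s)\le-\lambda e(s)^2+\frac{\varrho^2}\lambda,\qquad \varrho:=\frac{\theta\kappa^{3/2}}{\sqrt N}+3LS\sqrt\eta .
\end{align*}
Thus $e(n\eta)\le\mathcal E_n$. The first claim follows by exchangeability. The second follows by comparing both functions with $\hat f_{\hat\nu_{n\eta}}$, since $h$ is $\sqrt\kappa$-Lipschitz.
\end{proof}

Both errors can therefore be made at most $\eps$ with a number of queries $Nn$ that is polynomial in $\theta$, $\kappa$, $Td$, $1/\lambda$, and $1/\eps$. In particular, if $\theta,\kappa,\lambda,\eps$ are fixed and $d=O(\beta)$, then the number of queries stays \emph{bounded} as $\beta\to\infty$.

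\section{Above the threshold: lower bounds}

\subsection{The extremal curve}\label{sec:extremal}

For a smooth curve with $H(0)=0$ and $\ave{H(s),H''(t)}\ge-1$ for all $s,t$, Lemma~\ref{lm:curve} with $u=0$ gives $\ave{H(1),H'(1)}\ge-\alpha$. The next lemma approaches this bound with curves that are suitable for building neural nets.

\begin{lemma}\label{lm:extremal}
For every $q\in(0,\alpha)$, there exist $k\ge2$, $\eps\in(0,1/4]$, and a smooth curve $H:\Reals\to\Reals^k$ such that:
\begin{enumerate}
\item $H(0)=0$, and $H$ is affine on $[1-\eps,\infty)$;
\item $\ave{H(s),H''(t)}\ge-1$ for all $s,t\in[-5,5]$;
\item $H(1)$ and $H'(1)$ are linearly independent, and $\ave{H(1),H'(1)}=-q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work in $\mathcal H=L^2([t_0,1])$. Let $x(r):=\sqrt b\,(1-r)^{1/4}$. Both $x$ and $1/x$ lie in $\mathcal H$, and $\|x\|^2=\frac23ba^3=\frac12t_0^2$ by \eqref{eq:ids}. Define a $C^1$ curve $H_0:\Reals\to\mathcal H$ by
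\begin{align*}
H_0(t)(r):=\Big[1-\big(1-t/t_0\big)_+^2\Big]x(r)-\frac{(t-r)_+}{x(r)} .
\end{align*}
It vanishes at $t=0$ and is affine on $[1,\infty)$. For $z\in\mathcal H$, the function $t\mapsto\ave{z,H_0'(t)}$ is locally absolutely continuous. Its derivative is almost everywhere equal to
\begin{align*}
-\frac{\ave{z,x}}{\|x\|^2}\quad(t<t_0),\qquad-\frac{z(t)}{x(t)}\quad(t_0<t<1),\qquad0\quad(t>1).
\end{align*}
For every $s$, the function $z=H_0(s)$ satisfies $z\le x$ pointwise, so all three expressions are at least $-1$. Thus $t\mapsto\ave{H_0(s),H_0(t)}$ is $(-1)$-convex. The functions $H_0(1)=x-(1-r)/x$ and $H_0'(1)=-1/x$ are linearly independent, and by \eqref{eq:ids}
\begin{align*}
\ave{H_0(1),H_0'(1)}=\int_{t_0}^1\Big(\frac{\sqrt{1-r}}b-1\Big)\dif r=\frac{2a^3}{3b}-a^2=-\alpha .
\end{align*}

It remains to make the curve smooth and finite-dimensional. Let $H_\tau$ be the convolution of $H_0$ with a smooth probability density supported in $[-\tau,\tau]$, where $0<\tau<t_0/2$. By averaging, $\ave{H_\tau(s),H_\tau''(t)}\ge-1$ for all $s,t$. On $[-\tau,\tau]$, the curve $H_\tau$ is a scalar multiple of $x$ whose coefficient changes sign, so it vanishes at some $t_\tau$ in that interval. Put
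\begin{align*}
\bar H(t):=\frac1{c_\tau}H_\tau(t_\tau+c_\tau t),\qquad c_\tau:=1+2\tau-t_\tau .
\end{align*}
This curve has properties 1 and 2. As $\tau\to0$, the pair $(\bar H(1),\bar H'(1))$ tends to $(H_0(1),H_0'(1))$. Fix $\tau$ so small that the former pair is linearly independent and has inner product $-q'<-q$.

Let $\Pi_k$ be the projection onto the first $k$ vectors of an orthonormal basis of $\mathcal H$. These projections converge to the identity uniformly on compact sets. Hence, as $k\to\infty$, the curve $\Pi_k\bar H$ has property 1, has property 2 with $-1-o(1)$ in place of $-1$, and has property 3 with $q'+o(1)$ in place of $q$. For large $k$, multiplying it by a constant close to $\sqrt{q/q'}<1$ gives the required curve.
\end{proof}

\subsection{Hard instances with a log-concave minimizer}

\begin{theorem}\label{thm:lower}
Fix $\theta>0$, $0<m<1$, and $\ell>r_\star m$. There exist $\kappa,c>0$, depending only on $(\theta,m,\ell)$, with the following property. For all $d\ge1$ and $\beta\ge d/c$, with $T=\theta/\beta$, there is a family of instances $(\pi,f,\sigma_\xi)$, indexed by unit vectors $\xi\in\Reals^d$ and satisfying Assumptions~\ref{as:reg} and \ref{as:curv}, such that:
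\begin{enumerate}
\item The minimizer of the instance indexed by $\xi$ satisfies $\Wass_2(\mu^\star,\delta_\xi)\le1/10$.
\item For every $\xi$, the mean-field Langevin dynamics started from $\delta_0$ or from $\gamma_T$ satisfies
\begin{align*}
\Wass_2(\mu_t,\mu^\star)\ge2/5\qquad\text{for all }0\le t\le Te^{c\beta}.
\end{align*}
\item Let $\xi$ be uniformly distributed. If an algorithm makes at most $Q$ queries and outputs $z\in\Reals^d$, then
\begin{align*}
\Prob\{\|z-\xi\|\le3/4\}\le(Q+1)e^{-cd}.
\end{align*}
\item In the same setting, with probability at least $1-Qe^{-cd}$, every probability measure $\mu$ supported on the queried points satisfies $\|\hat f_\mu-\hat f_{\mu^\star}\|_{L^2(\pi)}\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction involves a parameter $\delta\in(0,1]$. Constants $C,C_0,C_1,c_1,c_2$ depend only on $(\theta,m,\ell)$, and never on $d,\beta,\xi$, or $\delta$. We will require finitely many times that $\delta$ and $Td$ be smaller than such a constant. Since $T\le Td\le\theta c$, this is arranged by the choice of $\delta$ and $c$.

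\medskip\noindent\emph{Step 1: placing the curve along $\xi$.} Choose $m_1\in(m,1)$ and $\ell_1<\ell$ with $\ell_1>r_\star m_1$. Then $q:=m_1/(m_1+\ell_1)<\alpha$. Multiply the curve of Lemma~\ref{lm:extremal} by $\sqrt{m_1+\ell_1}$ and rotate it, so that
\begin{align}\label{eq:H}
\ave{H(s),H''(t)}\ge-(m_1+\ell_1)\ \text{ on }[-5,5]^2,\qquad\ave{H(1),H'(1)}=-m_1,\qquad H'(1)=-\omega e_1
\end{align}
for some $\omega>0$. Its deviation from the tangent line at $1$,
\begin{align*}
A(t):=H(t)-H(1)-(t-1)H'(1),
\end{align*}
vanishes for $t\ge1-\eps$. Let $t_w:=1-\ave{w,\xi}$, so that $t_w=0$ at $w=\xi$ and $t_w=1$ at $w=0$. Let $J:\Reals^k\to\Reals^d\times\Reals^{k-1}$ be the linear isometry $J(z_1,z'):=(z_1\xi,z')$.

Let $\chi:\Reals^d\to[0,1]$ be a smooth radial cutoff with a fixed profile, equal to $1$ for $\|w\|\le3$ and to $0$ for $\|w\|\ge4$. To absorb the curvature that the cutoff creates, we use a radial function $\Theta$ with $\Theta(0)=0$ and radial derivative $m_1r+\psi(r)$. Here $\psi$ is smooth and nondecreasing, vanishes on $[0,2]$, equals $(\Lambda-m_1)r$ on $[3,4]$, and equals $(1-m_1)r$ for all large $r$. The constant $\Lambda\ge1$ is chosen in Step~2, and such a $\psi$ exists because $m_1<1$. The eigenvalues of $\nabla^2\Theta$ are $m_1+\psi'(r)$ and $m_1+\psi(r)/r$. So $\nabla^2\Theta\succeq m_1I$ everywhere, and $\nabla^2\Theta=\Lambda I$ for $3\le\|w\|\le4$. Moreover, $\Theta-\frac12\|\cdot\|^2$ is constant outside a ball. Define
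\begin{align*}
G(w)&:=\chi(w)\big[(\omega w,0)+JA(t_w)\big]\in\Reals^{d+k-1},\\
U(w)&:=\Theta(w)-\tfrac12\|w\|^2+\chi(w)\ave{H(1),A(t_w)} .
\end{align*}
These functions and their first two derivatives are bounded by $C$. Since $(t_w-1)H'(1)=\omega\ave{w,\xi}e_1$, we have
\begin{align}\label{eq:JG}
J^\top G(w)=\chi(w)\big(H(t_w)-H(1)\big),\qquad G(\xi)=-JH(1).
\end{align}

\medskip\noindent\emph{Step 2: curvature of the model potentials.} Write $G(\mu):=\int G\dif\mu$ and
\begin{align*}
V^0_\mu(w):=\tfrac12\|w\|^2+U(w)+\ave{G(\mu),G(w)} .
\end{align*}
The function $V^0_\mu-\Theta$ does not involve $\Lambda$. It vanishes for $\|w\|\ge4$, and its Hessian is bounded by some $C_0$, uniformly in $\mu$. Taking $\Lambda:=C_0+1$ gives $\nabla^2V^0_\mu\succeq m_1I$ for $\|w\|\ge3$. For $\|w\|<3$,
\begin{align*}
\nabla^2V^0_\mu(w)=\nabla^2\Theta(w)+\big\langle H(1)+J^\top G(\mu),H''(t_w)\big\rangle\,\xi\xi^\top .
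\end{align*}
By \eqref{eq:JG}, the vector $H(1)+J^\top G(\mu)$ is an average of values of $H$ on $[-3,5]$. It follows from \eqref{eq:H} that every $V^0_\mu$ is $(-\ell_1)$-convex. For $\mu=\delta_\xi$, \eqref{eq:H} and \eqref{eq:JG} give
\begin{align}\label{eq:Vxi}
V^0_{\delta_\xi}(w)=\Theta(w)+\chi(w)\ave{H(1),A(t_w)-H(t_w)+H(1)}=\Theta(w)-m_1\chi(w)\ave{w,\xi}.
\end{align}
Its Hessian is $\nabla^2\Theta$ for $\|w\|<3$, so $V^0_{\delta_\xi}$ is $m_1$-convex on all of $\Reals^d$. Its gradient vanishes at $\xi$.

\medskip\noindent\emph{Step 3: the neural net.} We obtain a bounded activation function by using Fourier features, as in \citet{rr}. Let $\pi$ be the standard Gaussian measure on $\Reals^{d+k-1}$, and set
\begin{align*}
\sigma_\xi(x;w):=\frac1{\sqrt\theta}\left[\frac{\sin\big(\delta\ave{x,G(w)}\big)}{\delta}+\delta\,U(w)\right],\qquad f(x):=-\frac1{\delta\sqrt\theta}.
\end{align*}
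The sine term has mean zero under $\pi$. Therefore $\theta\tilde f=U$ and
\begin{align*}
\theta K(w,w')&=e^{-\delta^2(\|G(w)\|^2+\|G(w')\|^2)/2}\,\frac{\sinh\big(\delta^2\ave{G(w),G(w')}\big)}{\delta^2}+\delta^2U(w)U(w')\\
&=:\ave{G(w),G(w')}+\Gamma(w,w').
\end{align*}
The ratio $\Gamma/\delta^2$ is a fixed entire function of the four scalars $\delta^2$, $\ave{G(w),G(w')}$, $\|G(w)\|^2+\|G(w')\|^2$, and $U(w)U(w')$. Hence $\Gamma$ and its first two derivatives are bounded by $C\delta^2$, and
\begin{align}\label{eq:VV0}
V_\mu=V^0_\mu+\int\Gamma(\cdot,w')\,\mu(\mathrm{d}w').
\end{align}
Both $f$ and $\sigma_\xi$ are bounded by $C/\delta$. For a unit vector $v$, we have $|\partial_v\sigma_\xi(X;w)|\le C(1+|\ave{X,\partial_vG(w)}|)$, and the last inner product is Gaussian with variance at most $C$. So Assumption~\ref{as:reg} holds with $\kappa=C/\delta$. By Step~2 and \eqref{eq:VV0}, every $V_\mu$ is $(-\ell)$-convex once $\delta$ is small.

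\medskip\noindent\emph{Step 4: the minimizer.} Let $\nu$ have density proportional to $\exp(-V^0_{\delta_\xi}/T)$. By \eqref{eq:logconcave}, $\Wass_2^2(\nu,\delta_\xi)\le Td/m_1$, and so $\|G(\nu)-G(\xi)\|^2\le CTd$. Completing the square in the free energy gives
\begin{align*}
\theta F(\mu)=\mathrm{const}+T\,D(\mu\|\nu)+\frac12\|G(\mu)-G(\xi)\|^2+\frac12\int\Gamma\dif(\mu\otimes\mu).
\end{align*}
The inequality $F(\mu^\star)\le F(\nu)$ thus implies
\begin{align}\label{eq:close}
T\,D(\mu^\star\|\nu)+\frac12\|G(\mu^\star)-G(\xi)\|^2\le C(Td+\delta^2).
\end{align}
From \eqref{eq:VV0}, \eqref{eq:close}, and \eqref{eq:logconcave}, we deduce that
\begin{align}\label{eq:close2}
\sup_w\big\|\nabla^2V_\star(w)-\nabla^2V^0_{\delta_\xi}(w)\big\|+\Wass_2(\mu^\star,\delta_\xi)\le C\sqrt{Td+\delta^2}.
\end{align}
When $\delta$ and $Td$ are small, $V_\star$ is therefore $m$-convex. This completes the verification of Assumption~\ref{as:curv} and proves part~1.

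\medskip\noindent\emph{Step 5: the trap.} Let $X_s:=\hat W_{2Ts}$ and $\bar\mu_s:=\Law(X_s)$. Then $\mathrm{d}X_s=-\nabla V_{\bar\mu_s}(X_s)\dif s+\sqrt{2T}\dif B_s$ for a standard Brownian motion $B$. Let $G_1$ denote the first $d$ coordinates of $G$. For $\|w\|\le\eps$, we have $G_1(w)=\omega w$ and
\begin{align*}
\nabla V_\mu(w)=m_1w+\omega G_1(\mu)+\int\nabla_w\Gamma(w,w')\,\mu(\mathrm{d}w').
\end{align*}
Let $\tau:=\inf\{s:\|X_s\|\ge\eps\}$ and $P(s):=\Prob\{\tau\le s\}$. Up to time $\tau$, the process $X$ coincides with $\tilde X:=O+\zeta+\rho$, where for all $s\ge0$
\begin{align*}
\mathrm{d}O_s&=-m_1O_s\dif s+\sqrt{2T}\dif B_s,&O_0&=X_0,\\
\dot\zeta_s&=-m_1\zeta_s-\omega G_1(\bar\mu_s),&\zeta_0&=0,\\
\dot\rho_s&=-m_1\rho_s-\textstyle\int\nabla_w\Gamma(X_s,w')\,\bar\mu_s(\mathrm{d}w'),&\rho_0&=0 .
\end{align*}
Here $O_s$ is centered with $\E\|O_s\|^2\le Td/m_1$, the path $\zeta$ is deterministic and bounded by $C$, and $\|\rho_s\|\le C\delta^2$. Since
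\begin{align*}
G_1(\bar\mu_s)=\omega\,\E\tilde X_s+\E\big[(G_1(X_s)-\omega\tilde X_s)\mathbf 1_{\{\tau\le s\}}\big],
\end{align*}
the Cauchy--Schwarz inequality gives $\|\dot\zeta_s+(m_1+\omega^2)\zeta_s\|\le C(\delta^2+\sqrt{P(s)})$. As $P$ is nondecreasing, it follows that
\begin{align}\label{eq:zeta}
\|\zeta_s\|\le C_1\big(\delta^2+\sqrt{P(s)}\big).
\end{align}

Take $\delta$ so small that $\|\rho_s\|\le\eps/3$ and $C_1\delta^2\le\eps/6$. Let $s_1\in(0,\infty]$ be the first time at which $\|\zeta_s\|=\eps/3$. If $\tau\le s\le s_1$ with $s$ finite, then $\|O_\tau\|\ge\eps/3$. Put $c_1:=m_1\eps^2/144$ and assume that $Td\le c_1$. For $s\le\min\{s_1,e^{c_1/T}\}$, Lemma~\ref{lm:OU} gives
\begin{align*}
P(s)\le(1+s)\,e^{d-4c_1/T}\le2e^{-2c_1/T}.
\end{align*}
For small $T$, this makes $P(s)\le1/2$ and $C_1\sqrt{P(s)}<\eps/6$. Then \eqref{eq:zeta} gives $\|\zeta_s\|<\eps/3$ throughout this range, which forces $s_1>e^{c_1/T}$. Consequently, for every $s\le e^{c_1/T}$ we have $\|X_s\|\le1/4$ with probability at least $1/2$, and
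\begin{align*}
\Wass_2(\bar\mu_s,\mu^\star)\ge\Wass_2(\bar\mu_s,\delta_\xi)-\frac1{10}\ge\frac3{4\sqrt2}-\frac1{10}>\frac25 .
\end{align*}
Since $1/T=\beta/\theta$, part~2 follows.

\medskip\noindent\emph{Step 6: queries.} We use the hidden-direction argument that is standard in oracle complexity \citep{ny,lrg,hz}. Outside the closed set
\begin{align*}
\mathcal C_\xi:=\{w:\|w\|\le4,\ \ave{w,\xi}\ge\eps\},
\end{align*}
we have $\chi(w)A(t_w)=0$. There $\sigma_\xi$ agrees with the activation function $\sigma_0$ obtained by replacing $A$ with $0$, and $\sigma_0$ does not depend on $\xi$.

Fix the internal randomness of the algorithm and run it on $\sigma_0$, stopping it after $Q$ queries if necessary. This produces queries $w_1,\dots,w_Q$ and an output $z_0$ that do not depend on $\xi$. By \eqref{eq:cap}, the probability that some $w_j$ lies in $\mathcal C_\xi$ is at most $Qe^{-d\eps^2/32}$. Outside that event, the run on $\sigma_\xi$ is identical to the run on $\sigma_0$. Moreover, $\|z_0-\xi\|\le3/4$ implies $z_0\ne0$ and $\ave{z_0/\|z_0\|,\xi}\ge\sqrt7/4$, which has probability at most $e^{-7d/32}$. This proves part~3.

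Finally, suppose that $\mu(\mathcal C_\xi)=0$. Then the last $k-1$ coordinates of $G(\mu)$ vanish. The last $k-1$ coordinates of $G(\xi)=-JH(1)$ have some norm $c_2>0$, because $H(1)$ is not parallel to $H'(1)=-\omega e_1$. By \eqref{eq:close}, for small $\delta$ and $Td$,
\begin{align*}
\theta\,\|\hat f_\mu-\hat f_{\mu^\star}\|^2_{L^2(\pi)}\ge\|G(\mu)-G(\mu^\star)\|^2-C\delta^2\ge c_2^2/2 ,
\end{align*}
and part~4 follows.
\end{proof}

Part~2 shows that $\alpha$ cannot be replaced by any smaller number in the rate $\lambda$ of Theorem~\ref{thm:upper}. It also shows that the general time bound $Te^{O(\beta)}$ has the right order in the exponent everywhere above the threshold. On the same instances, the ideal dynamics \eqref{eq:ideal} contracts at rate $m/(2T)$, so the two Langevin dynamics are exponentially separated. Likewise, the local rates of \citet{wmc} and \citet{wc} can take exponentially long to set in.

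For the consequences of parts~3 and 4, take $d=\lfloor c\beta\rfloor$. An algorithm then needs $e^{\Omega(\beta)}$ queries to produce, for every $\xi$, a sample whose law is within $2/5$ of $\mu^\star$ in $\Wass_2$. The same holds for producing a net close to $\hat f_{\mu^\star}$, if its neurons are counted as queries. Below the threshold, a bounded number of queries suffices in this scaling. The optimal control is also out of reach. By \citet[Theorem~3]{tr}, it is the F\"ollmer drift
\begin{align*}
\varphi(w,t)=\nabla_w\log\E\exp\big(-\beta\Psi(w+B_{T-t};\mu^\star)\big),
\end{align*}
and differentiating the Gaussian density gives $T\varphi(0,0)=\int w\,\mu^\star(\mathrm{d}w)$. By part~1, an estimate $\hat\varphi$ of $\varphi(0,0)$ with relative error at most $1/2$ satisfies $\|T\hat\varphi-\xi\|\le3/4$. Finding one with constant probability therefore takes $e^{\Omega(\beta)}$ queries.

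\subsection{Minimizers with almost constant curvature}

Section~4.2.2 of \citet{tr} phrases its condition for fast convergence as a bound on the norm of $\beta T\,\nabla^2\Psi(\cdot;\mu^\star)$. The argument there is valid when $\beta T$ is small compared with $1/\kappa$, for the constant $\kappa$ of Assumption~\ref{as:reg}. Without control of $\ell$, however, no such bound at the minimizer is sufficient.

\begin{proposition}\label{prop:flat}
For all $\theta>0$ and $\eps_0\in(0,1)$, Theorem~\ref{thm:lower} remains true if Assumption~\ref{as:curv} is replaced by
\begin{align*}
\sup_w\|\beta T\,\nabla^2\Psi(w;\mu^\star)\|\le\eps_0 ,
\end{align*}
with $\kappa$ and $c$ depending only on $(\theta,\eps_0)$.
\end{proposition}

\begin{proof}
In Step~1, take $m_1=1$ and $\ell_1=3$, so that $q=1/4<\alpha$. Take $\Theta=\frac12\|\cdot\|^2$, and replace $\chi(w)$ by $\chi(w/r)$ with $r\ge1$. Identity \eqref{eq:Vxi} becomes
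\begin{align*}
V^0_{\delta_\xi}(w)=\tfrac12\|w\|^2-\chi(w/r)\ave{w,\xi}.
\end{align*}
Its Hessian differs from $I$ by at most an absolute constant times $1/r$. Fix $r$ so that this difference is at most $\eps_0/2$, and let all constants depend on $r$. The lower bound on $\nabla^2V_\mu$ for general $\mu$ is no longer required, and it was not used in Steps~4--6. Those steps apply with $1/2$ as the convexity constant of $V^0_{\delta_\xi}$ and with $4r$ as the radius in $\mathcal C_\xi$. The asserted Hessian bound follows from \eqref{eq:close2}.
\end{proof}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Miscellanea}

\subsection{Standard inequalities}

Let $\nu$ have density proportional to $e^{-V/T}$, where $V$ is smooth and $m$-convex with $m>0$, and has its minimum at $w_0$. Then, for all $\mu\in\fP_2(\Reals^d)$,
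\begin{align}\label{eq:logconcave}
\Wass_2^2(\nu,\delta_{w_0})\le\frac{Td}m\qquad\text{and}\qquad\Wass_2^2(\mu,\nu)\le\frac{2T}mD(\mu\|\nu).
\end{align}
The first bound follows from $m\|w-w_0\|^2\le\ave{w-w_0,\nabla V(w)}$ and an integration by parts. The second is Talagrand's inequality for strongly log-concave measures \citep{ov}.

If $\xi$ is uniform on the unit sphere of $\Reals^d$, $v$ is a unit vector, and $0\le u\le1$, then \citep{ball,tkocz}
\begin{align}\label{eq:cap}
\Prob\{\ave{v,\xi}\ge u\}\le e^{-du^2/2}.
\end{align}

\subsection{A technical lemma}

\begin{lemma}\label{lm:OU}
Let $0<m\le1$ and $\mathrm{d}O_s=-mO_s\dif s+\sqrt{2T}\dif B_s$ in $\Reals^d$, with $O_0=0$ or $O_0\sim\gamma_T$. Then, for all $s\ge0$ and $r>0$,
\begin{align*}
\Prob\Big\{\sup_{s'\le s}\|O_{s'}\|\ge r\Big\}\le(1+s)\exp\Big(d-\frac{mr^2}{4T}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Phi(o):=\exp(m\|o\|^2/(4T))$. Then $\E\Phi(O_0)\le(1-m/2)^{-d/2}\le e^d$. The generator $\mathcal L$ of $O$ satisfies
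\begin{align*}
\mathcal L\Phi(o)=\frac m2\Big(d-\frac{m\|o\|^2}{2T}\Big)\Phi(o)\le\frac d2e^{d/2}\le e^d,
\end{align*}
because $\Phi\le e^{d/2}$ wherever the bracket is positive. Let $\tau_r$ be the first time at which $\|O\|\ge r$. It\^o's formula gives $\E\Phi(O_{s\wedge\tau_r})\le(1+s)e^d$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
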